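\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Hardest Action Sets for LinUCB:\\ Worst-Case Regret and the Constant $32/27$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which action set in $\mathbb R^d$ makes the regret of LinUCB largest. Consider the unmodified algorithm with its standard squared confidence radius $\beta_n\sim(d+2)\log n$. We prove that its expected regret is at most $(1+o(1))\sqrt{\tfrac{32}{27}\,d\,n\beta_n}$, uniformly over all compact action sets and reward parameters of bounded norm. Explicit finite action sets of cubic shape approach this bound with $d-1$ in place of $d$. The worst-case regret is therefore determined up to a factor $\sqrt{1-1/d}$, and the classical $O(d\sqrt n\log n)$ guarantee is loose by a factor $\sqrt{\log n}$. Independent arms are not the hardest case, because their regret is at most $(1+o(1))\sqrt{(d-1)n\beta_n}$. We also determine how much regret one instance can force at all large horizons. The constant then drops to $16/27$, and the extremal exponent changes from $3$ to $3/2$. Both upper bounds follow from a localized determinant inequality for the sampling allocation.
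\end{abstract}

\section{Introduction}

LinUCB plays the action that maximizes an estimated reward plus $\sqrt{\beta_t}$ times a standard error. Its classical analysis bounds the regret after $n$ rounds by $O(\sqrt{d\,n\beta_n\log n})=O(d\sqrt n\log n)$ \citep{DHK08,APS11}. That analysis compares the played action only with an optimal action, so it uses little of the way the algorithm distributes its samples.

\citet{LTX26} recently described this distribution for a finite action set whose reward gaps are $O(n^{-1/2})$. They showed that LinUCB then imitates the Fedorov--Wynn procedure and converges to the set of D-optimal designs. As a consequence, the leading coefficient of the regret is a geometric quantity, namely an average gap under an optimal design of the action set.

A geometric regret coefficient leads to an extremal problem:
\begin{quote}
\emph{Which action set is hardest for LinUCB, and how large is the regret on it?}
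\end{quote}

Design theory suggests that the shape of the set should not matter much. By the theorem of \citet{KW60}, the largest prediction variance under a D-optimal design with $n$ samples equals $d/n$ for every spanning action set. One therefore expects the worst regret to be about $\sqrt{d\,n\beta_n}$, as it is for many independent arms.

This guess has the right order and the wrong constant. When gaps are comparable to exploration bonuses, the most attractive actions change over time. LinUCB can pay for informative but poor actions early, and then abandon them for less informative ones. We compute the largest possible cost of this effect, which is a factor $\sqrt{32/27}\approx1.089$. Table~\ref{tab} summarizes the results.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
\textbf{Instances} & \textbf{Largest $(\E\cR_n)^2/(n\beta_n)$} & \textbf{Gap at radius $r$} & \textbf{Result}\\
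\midrule
All & between $\frac{32}{27}(d-1)$ and $\frac{32}{27}d$ & $\mu+r^3$ & Theorem~\ref{thm:worst}\\
$d$ independent arms & at most $d-1$ & & Corollary~\ref{cor:arms}\\
One instance, all large $n$ & between $\frac{16}{27}(d-1)$ and $\frac{16}{27}d$ & $r^{3/2}$ & Theorem~\ref{thm:fixed}\\
\bottomrule
\end{tabular}
\caption{Extremal regret coefficients of LinUCB as $n\to\infty$. The classical analysis bounds the same ratio by $O(d\log n)$.}
\label{tab}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \textbf{The worst-case regret of LinUCB, with its constant.}
We bound the regret by $(1+o(1))\sqrt{32\,d\,n\beta_n/27}$ with no assumption on the shape or cardinality of the action set. We construct finite action sets that approach the bound up to the factor $\sqrt{1-1/d}$. In every dimension $d\ge2$, they are harder than all $d$-armed bandits.

\item \textbf{A potential inequality without the logarithm.}
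We localize the elliptical potential argument to the rounds in which the largest index is below a given level. Integrating over levels gives deterministic regret bounds with sharp constants.

\item \textbf{The largest regret that one instance can sustain.}
Every fixed instance has regret at most $(1+o(1))\sqrt{16\,d\,n\beta_n/27}$ at infinitely many horizons. This is again attained up to the factor $\sqrt{1-1/d}$.
\end{itemize}

\subsection{Related Works}

\textbf{Regret bounds for LinUCB.}
For general action sets, the best bound we know of for the standard algorithm is the $O(d\sqrt n\log n)$ bound of \citet{APS11}. The closest improvement is due to \citet{BAJC26}. For $M$-smooth, $m$-strongly convex action sets, they use a capped potential to obtain $O(\frac Mm d\sqrt{n\log n})$, up to iterated logarithms. Their bound is nonasymptotic and extends to radii too small to give valid confidence sets. At the standard radius and for large $n$, our result removes the curvature assumption and the iterated logarithms, and identifies the constant. Other algorithms attain the minimax rate $d\sqrt n$ on general action sets; see \citet{G26} and the references there.

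\textbf{Precise regret and sampling allocation.}
\citet{KZ21} found the worst-case constant of UCB1 with two arms and located it at gaps of order $\sqrt{(\log n)/n}$. \citet{HKZ24} gave a precise regret formula for $K$ arms and an $\Omega(\sqrt{Kn\log n})$ worst-case lower bound. They track the common value of the noiseless indices, and our level $\ell_t$ is the analogous quantity. For linear bandits, \citet{FTW25} treat the unit ball and \citet{LTX26} treat finite sets with small gaps. Both show that the normalized estimation error is $O(\sqrt{\log\log n})$, and so is negligible against the bonus. We use the same idea, but need a version that is uniform over action sets.

\textbf{Elliptical potentials and optimal design.}
When action sets change from round to round, the logarithm in the elliptical potential lemma cannot be removed \citep{LWZ19}. Counting versions of the lemma \citep[e.g.,][Lemma~7]{GSJ22} also carry a logarithm. Our argument relies on the action set staying the same during a run. It was suggested by the determinant-growth analysis that \citet{LTX26} give for the procedure of \citet{W70} and \citet{F72}.

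\subsection{Outline of the Paper and Notation}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:worst} treats the worst case, and Section~\ref{sec:fixed} treats a single instance. Section~\ref{sec:conclusion} lists what remains open. The supporting results are proved in the appendix.

We write $\|x\|_V=(x^\top Vx)^{1/2}$ and $x_+=\max\{x,0\}$, and $\preceq$ denotes the semidefinite order. The dimension $d\ge2$ and the numbers $\lambda,L,S>0$ introduced below are fixed. The positive constants $c$ and $C$ depend only on these four quantities and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Bandit Instances}

In round $t$ the learner picks $A_t$ from an action set $\cA\subset\mathbb R^d$ and receives $X_t=\langle A_t,\theta_\star\rangle+\eta_t$.

\begin{assumption}[Boundedness]\label{ass:b}
The set $\cA$ is nonempty and compact, $\|a\|_2\le L$ on $\cA$, and $\|\theta_\star\|_2\le S$.
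\end{assumption}

\begin{assumption}[Noise]\label{ass:n}
For all $t$ and all $x\in\mathbb R$, we have $\E[e^{x\eta_t}\mid A_1,X_1,\dots,X_{t-1},A_t]\le e^{x^2/2}$.
\end{assumption}

An \emph{instance} consists of an action set, a parameter and a noise law that satisfy these assumptions. Our lower bounds hold for every such noise law, including the standard Gaussian. Define
\[
\Delta(a)=\max_{a'\in\cA}\langle a'-a,\theta_\star\rangle,\qquad \Delta_t=\Delta(A_t),\qquad \cR_n=\sum_{t=1}^n\Delta_t,
\]
and let $\mathcal W_n$ be the supremum of $\E\cR_n$ over all instances.

\subsection{The LinUCB Algorithm}

Let $V_t=\lambda I_d+\sum_{s\le t}A_sA_s^\top$ and $\widehat\theta_t=V_t^{-1}\sum_{s\le t}A_sX_s$. With any measurable rule for breaking ties, LinUCB plays
\[
A_t\in\argmax_{a\in\cA}\mathrm{UCB}_t(a),\qquad
\mathrm{UCB}_t(a)=\langle a,\widehat\theta_{t-1}\rangle+\sqrt{\beta_t}\,\|a\|_{V_{t-1}^{-1}}.
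\]
We use the same standard radius as \citet{LTX26}:
\[
\sqrt{\beta_t}=\sqrt\lambda S+\sqrt{2\log t+D_t},\qquad D_t=d\log\Bigl(1+\frac{tL^2}{d\lambda}\Bigr).
\]
Thus $\beta_n\sim(d+2)\log n$. The width of the played action is $w_t=\|A_t\|_{V_{t-1}^{-1}}$.

\subsection{Classical Estimates}

Let $M_t=\sum_{s\le t}A_s\eta_s$. Since $\widehat\theta_t-\theta_\star=V_t^{-1}(M_t-\lambda\theta_\star)$,
\begin{equation}\label{eq:err}
\|\widehat\theta_t-\theta_\star\|_{V_t}\le\sqrt\lambda S+\|M_t\|_{V_t^{-1}}.
\end{equation}
Fix a deterministic matrix $H\succeq0$ and $\delta\in(0,1]$. By Theorem~1 of \citet{APS11}, with probability at least $1-\delta$,
\begin{equation}\label{eq:sn}
\|M_t\|^2_{(V_t+H)^{-1}}\le2\log\frac1\delta+\log\frac{\det(V_t+H)}{\det(\lambda I_d+H)}\qquad\text{for all }t\ge0.
\end{equation}
The matrix determinant lemma and the arithmetic--geometric mean inequality give the elliptical potential bound
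\begin{equation}\label{eq:epl}
\sum_{t\le n}\log(1+w_t^2)=\log\det(V_n/\lambda)\le D_n.
\end{equation}
Taking $H=0$ and $\delta=1/t$ shows that $\Delta_t\le2\sqrt{\beta_t}\,w_t$ with probability at least $1-1/t$. We always have $\Delta_t\le2LS$. Hence $\E\Delta_t^2\le C\beta_t\,\E\log(1+w_t^2)+C/t$, and
\begin{equation}\label{eq:sq}
\E\sum_{t\le n}\Delta_t^2\le C\log^2n\qquad(n\ge2).
\end{equation}

\section{Worst-Case Regret and the Hardest Action Sets}\label{sec:worst}

\subsection{The Worst-Case Constant}

\begin{theorem}[Worst-case regret of LinUCB]\label{thm:worst}
\leavevmode
\begin{enumerate}
\item[(a)] For all sufficiently large $n$,
\[
\mathcal W_n\le\Bigl(1+C\Bigl(\frac{\log\log n}{\log n}\Bigr)^{1/4}\Bigr)\sqrt{\frac{32}{27}\,d\,n\beta_n}.
\]
\item[(b)] For every $\varepsilon>0$ there are a finite action set $\cA$ and a vector $\theta_0$, both independent of $n$, such that the instances with $\theta_\star=\theta_0\sqrt{\beta_n/n}$ satisfy
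\[
\liminf_{n\to\infty}\frac{\E\cR_n}{\sqrt{n\beta_n}}\ge\sqrt{\frac{32}{27}(d-1)}-\varepsilon.
\]
\end{enumerate}
In particular, the lower and upper limits of $\mathcal W_n/(d\sqrt{n\log n})$ as $n\to\infty$ both converge to $\sqrt{32/27}$ as $d\to\infty$.
\end{theorem}

Part (b) stays within the triangular-array model of \citet{LTX26}, with gaps larger than theirs by the factor $\sqrt{\beta_n}$. In coordinates $e_0,\dots,e_{d-1}$, the action set is a rescaled finite subset of
\[
\{0\}\cup\bigl\{(\mu+r^3)e_0+re_i:\ r>0,\ 1\le i\le d-1\bigr\},\qquad \mu=\sqrt{8(d-1)/27},
\]
and $\theta_0$ is a negative multiple of $e_0$. The origin is optimal. Along each of the $d-1$ curves, an action at radius $r$ gives information $r^2$ about one coordinate at a cost proportional to $\mu+r^3$.

\subsection{Comparison with Independent Arms}

The next statement separates these sets from multi-armed bandits. Its proof is in Appendix~\ref{app:arms}.

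\begin{corollary}[Correlated actions are strictly harder]\label{cor:arms}
Fix $K\ge2$. Uniformly over instances with $|\cA|\le K$, we have $\E\cR_n\le(1+o(1))\sqrt{(K-1)n\beta_n}$. Hence, for every $d\ge2$, the quantity $\mathcal W_n$ exceeds the worst regret over $d$-armed bandits by a factor of at least $\sqrt{32/27}-o(1)$.
\end{corollary}

One may also add the origin to $d$ independent arms, which raises their bound to $\sqrt{d\,n\beta_n}$. The cubic sets are still harder for all $d\ge7$.

\subsection{Main Steps in the Proof of Theorem~\ref{thm:worst}}

The proof has four steps. Steps 1 and 2 are deterministic and bound the regret of any sequence that nearly maximizes the noiseless index. Step 3 shows that LinUCB produces such a sequence. Step 4 supplies the hard instances.

\subsubsection*{Step 1: Localizing the potential}

Fix $0<b\le B$ and define
\[
\ell_t=\max_{a\in\cA}\bigl\{b\|a\|_{V_{t-1}^{-1}}-\Delta(a)\bigr\},\qquad u_t=\ell_t+\Delta_t.
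\]
The \emph{level} $\ell_t$ is nonnegative and nonincreasing in $t$. We call round $t$ \emph{$(b,B)$-optimistic} if
\[
Bw_t\ge u_t.
\]
A round of LinUCB has this property whenever $\|\widehat\theta_{t-1}-\theta_\star\|_{V_{t-1}}\le\xi$ for some $\xi$ with $b\le\sqrt{\beta_t}-\xi$ and $B\ge\sqrt{\beta_t}+\xi$. To see this, compare $\mathrm{UCB}_t(A_t)$ with $\mathrm{UCB}_t(a)$ for each $a$. The classical analysis keeps only the weaker inequality $Bw_t\ge\Delta_t$.

\begin{lemma}[Localized potential inequality]\label{lem:local}
Let $\ell\ge0$ and $z\in(0,1)$. If $J$ is a finite set of rounds with $\ell_t\le\ell$ for all $t\in J$, then
\[
\sum_{t\in J}\Bigl[\log(1+w_t^2)-\frac{z(\ell+\Delta_t)^2}{b^2}\Bigr]\le d\,(z-1-\log z).
\]
\end{lemma}

The right side does not depend on the number of rounds. A small value of $z$ already gives the correct order of the regret.

\begin{lemma}[Counting bound]\label{lem:count}
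Let $I$ be a finite set of $(b,B)$-optimistic rounds with $w_t\le1$, and put $Q=11\,dB^2\log(6B/b)$. For all $x>0$ and $0<k<2$,
\[
\#\{t\in I:u_t\ge x\}\le\frac Q{x^2},\qquad
\sum_{t\in I}u_t^k\le\frac{2}{2-k}\,Q^{k/2}|I|^{1-k/2}.
\]
\end{lemma}

\begin{remark}[A bound at every horizon]
Suppose LinUCB uses a constant radius $\sqrt\beta$ that is at least twice $\max_{t<n}\|\widehat\theta_t-\theta_\star\|_{V_t}$. Lemma~\ref{lem:count} with $B=3b=\frac32\sqrt\beta$, together with \eqref{eq:epl}, gives $\cR_n\le17\sqrt{d\,n\beta}+3LS\,D_n$ for all $n$ and $d$.
\end{remark}

\subsubsection*{Step 2: Integrating over levels}

For sharp constants we take $z$ close to $1$ and integrate Lemma~\ref{lem:local} in $\ell$. Informally, as $b/B\to1$ and $w_t\to0$, this yields
\[
\sum_t\varphi(\ell_t)\,u_t^3\le2dB^2\int_0^\infty\varphi(\ell)\,d\ell
\]
for smooth weights $\varphi\ge0$. Since $\max_{0\le x\le1}x^2(1-x)=4/27$, we have $\Delta_t-\mu\le\frac4{27}u_t^3/(\ell_t+\mu)^2$ for every $\mu>0$. The regret is then at most $\mu n+8dB^2/(27\mu)$, whose minimum over $\mu$ is $B\sqrt{32dn/27}$. The precise statement follows.

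\begin{proposition}[Sharp pathwise bounds]\label{prop:sharp}
Let $0<\varepsilon\le1/10$ and $b^2\ge(1-\varepsilon^2)B^2$. Let $I$ be a finite set of $(b,B)$-optimistic rounds with $w_t\le\varepsilon$. Then
\begin{equation}\label{eq:sharp1}
\sum_{t\in I}\Delta_t\le(1+4\varepsilon)\,B\sqrt{\frac{32}{27}\,d\,|I|}.
\end{equation}
Moreover, for all $\mu,\Lambda>0$,
\begin{equation}\label{eq:sharp2}
\sum_{t\in I:\,u_t\le\Lambda}(\Delta_t-\mu)_+^2\le(1+16\varepsilon)\,\frac8{27}\,dB^2\log\Bigl(1+\frac{2\Lambda}\mu\Bigr).
\end{equation}
\end{proposition}

\subsubsection*{Step 3: Controlling the noise uniformly over action sets}

Proposition~\ref{prop:sharp} requires an estimation error much smaller than the radius. Inequality \eqref{eq:sn} with $H=0$ does not give this, and the bound of \citet[Lemma~1]{LTX26} grows with $|\cA|$. We instead apply \eqref{eq:sn} with $H$ equal to the D-optimal information matrix of a rescaled action set. Put
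\[
t_0=\lceil n^{1/8}\rceil,\qquad t_1=\lceil n/\log^2n\rceil.
\]

\begin{lemma}[Uniform control of the index]\label{lem:noise}
There is $n_0=n_0(d,\lambda,L,S)$ with the following property. For every $n\ge n_0$ and every instance, there is an event $\cE_n$ with $\mathbb P(\cE_n^c)\le C/\log^2n$ on which:
\begin{enumerate}
\item[(a)] every round $t\in(t_0,n]$ is $(c\sqrt{\beta_n},2\sqrt{\beta_n})$-optimistic;
\item[(b)] $\|a\|_{V_t^{-1}}\le C\bigl(t^{-1/2}+\Delta(a)/\sqrt{\beta_n}\bigr)$ for all $a\in\cA$ and $t\in[t_1,n]$;
\item[(c)] with $\zeta_n=C\sqrt{\log\log n/\log n}$, for all $a\in\cA$ and $t\in(t_1,n]$,
\[
\Bigl|\mathrm{UCB}_t(a)-\langle a,\theta_\star\rangle-\sqrt{\beta_n}\|a\|_{V_{t-1}^{-1}}\Bigr|\le\zeta_n\sqrt{\beta_n}\|a\|_{V_{t-1}^{-1}}.
\]
\end{enumerate}
\end{lemma}

\subsubsection*{Step 4: Power-law action sets}

Let $m=d-1$ and $\tau_n=\sqrt{\beta_n/n}$. Fix $p\in[3/2,3]$ and a number $\mu$, and define $\gamma_p$ and $g$, as follows:
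\[
\gamma_p=\sqrt{\frac{m(p-1)}{p^3}},\qquad 0\le\mu\le(p-1)\gamma_p,\qquad g(r)=\mu+r^p.
\]
Given a compact set $G_n\subset[0,\infty)$ and scales $\alpha_n,\alpha_n'>0$, consider
\begin{equation}\label{eq:inst}
\cA_n=\{0\}\cup\bigl\{\alpha_ng(r)e_0+\alpha_n're_i:\ r\in G_n,\ 1\le i\le m\bigr\},\qquad
\theta_\star^{(n)}=-\frac{\tau_n}{\alpha_n}e_0.
\end{equation}
The origin is optimal, and the action labelled $(r,i)$ has gap $\tau_ng(r)$.

\begin{proposition}[Regret on power-law action sets]\label{prop:lower}
Let $n\to\infty$ along any infinite set of integers. Suppose that the pairs \eqref{eq:inst} satisfy Assumption~\ref{ass:b}, that $n\alpha_n'^{\,2}\to\infty$, and that $\operatorname{dist}(r,G_n)\to0$ for every $r\ge0$. Then
\[
\liminf\frac{\E\cR_n}{\sqrt{n\beta_n}}\ge\mu+2\gamma_p.
\]
\end{proposition}

With the largest permitted $\mu$, this bound equals $(p+1)\gamma_p$ and is maximized at $p=3$. With $\mu=0$, it equals $2\gamma_p$ and is maximized at $p=3/2$.

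The main difficulty in the proof is that the $m$ curves are coupled through the coordinate $e_0$. We show by Hardy's inequality that the early rounds explore this coordinate so heavily that the coupling vanishes.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(a) By \eqref{eq:sq} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:negl}
\E\cR_{t_1}\le C\sqrt{t_1}\log n\le C\sqrt n,\qquad
\E[\cR_n\mathbf 1_{\cE_n^c}]\le\sqrt{Cn\log^2n\cdot\mathbb P(\cE_n^c)}\le C\sqrt n.
\end{equation}
Set
\begin{equation}\label{eq:par}
b=(1-\zeta_n)\sqrt{\beta_n},\quad B=(1+\zeta_n)\sqrt{\beta_n},\quad \varepsilon_n=2\sqrt{\zeta_n},\quad I=\{t\in(t_1,n]:w_t\le\varepsilon_n\}.
\end{equation}
Then $b^2\ge(1-\varepsilon_n^2)B^2$. On $\cE_n$, all rounds in $(t_1,n]$ are $(b,B)$-optimistic by Lemma~\ref{lem:noise}(c). By \eqref{eq:epl}, at most $2D_n/\varepsilon_n^2\le C\log^2n$ of them lie outside $I$, and each costs at most $2LS$. Applying \eqref{eq:sharp1} to $I$ gives
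\[
\E\cR_n\le(1+4\varepsilon_n)(1+\zeta_n)\sqrt{\tfrac{32}{27}\,d\,n\beta_n}+C\sqrt n.
\]
Since $\beta_n^{-1/2}\le C\varepsilon_n$, this proves (a).

(b) Take $p=3$ and $\mu=2\gamma_3$, so that $\mu+2\gamma_3=\sqrt{32m/27}$. For $k\ge1$, consider \eqref{eq:inst} with $G_n=\{j/k:1\le j\le k^2\}$ and $\alpha_n=\alpha_n'=\alpha^{(k)}$. Choose $\alpha^{(k)}$ so small that all actions have norm at most $L$. This action set is finite and independent of $n$. The parameter is $\tau_n\theta_0$ with $\theta_0=-e_0/\alpha^{(k)}$, and its norm is at most $S$ for large $n$.

Suppose that the conclusion of (b) fails for every $k$. We can then choose increasing horizons $n_k$ at which Assumption~\ref{ass:b} holds, $n_k(\alpha^{(k)})^2\ge k$, and the $k$th instance has $\E\cR_{n_k}/\sqrt{n_k\beta_{n_k}}<\sqrt{32m/27}-\varepsilon$. This contradicts Proposition~\ref{prop:lower} along the sequence $(n_k)$.
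\end{proof}

\section{Regret of a Single Instance at All Horizons}\label{sec:fixed}

The parameter in Theorem~\ref{thm:worst}(b) is tuned to the horizon. LinUCB does not use the horizon, so we may also run it forever on one instance and ask how large its regret can remain.

\subsection{The Constant for a Single Instance}

\begin{theorem}[Largest sustained regret]\label{thm:fixed}
Every instance that does not depend on $n$ satisfies
\[
\liminf_{n\to\infty}\frac{\E\cR_n}{\sqrt{n\beta_n}}\le\sqrt{\frac{16}{27}\,d}.
\]
For $\cA=\{\frac L2(x^{3/2}e_0+xe_i):0\le x\le1,\ 1\le i\le d-1\}$ and $\theta_\star=-Se_0$, the same lower limit is at least $\sqrt{\frac{16}{27}(d-1)}$.
\end{theorem}

In high dimension, an adversary who knows the horizon therefore gains a factor $\sqrt2$ over one who must be effective at all large horizons.

\subsection{Proof of Theorem~\ref{thm:fixed}}

The upper bound averages the normalized regret over many scales of time, using \eqref{eq:sharp2}.

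\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Keep the notation \eqref{eq:par}, and put
\[
Y_n=\sum_{t_1<t\le n}\frac{\Delta_t}{\sqrt t},\qquad \Gamma_n=\log\frac n{t_1}\to\infty,\qquad \Lambda=\frac B{\sqrt{t_1}},\qquad \mu=\frac B{\sqrt n}.
\]
We first bound $Y_n$ on $\cE_n$. The rounds outside $I$ contribute $o(1)$. By Lemma~\ref{lem:count}, at most $Ct_1$ rounds of $I$ have $u_t>\Lambda$, and their total regret is at most $CB\sqrt{t_1}$. These rounds contribute at most $CB$.

For the remaining rounds, write $\Delta_t\le\mu+(\Delta_t-\mu)_+$. We have $\sum_{t\le n}\mu/\sqrt t\le2B$ and $\sum_{t_1<t\le n}1/t\le\Gamma_n$. Also $\log(1+2\Lambda/\mu)=\Gamma_n/2+O(1)$. The Cauchy--Schwarz inequality and \eqref{eq:sharp2} therefore give
\[
Y_n\le\Bigl(\sqrt{4d/27}+o(1)\Bigr)\sqrt{\beta_n}\,\Gamma_n\qquad\text{on }\cE_n.
\]
By \eqref{eq:sq}, $\E[Y_n\mathbf 1_{\cE_n^c}]\le C\sqrt{\Gamma_n}$, so $\E Y_n$ obeys the same bound.

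Now suppose that $\E\cR_t\ge c_*\sqrt{t\beta_t}$ for all large $t$. Summation by parts gives
\[
\E Y_n\ge-\frac{\E\cR_{t_1}}{\sqrt{t_1}}+\sum_{t_1<t<n}\E\cR_t\Bigl(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\Bigr)
\ge\Bigl(\frac{c_*}2-o(1)\Bigr)\sqrt{\beta_n}\,\Gamma_n.
\]
Here we used $\beta_{t_1}\sim\beta_n$, and Theorem~\ref{thm:worst}(a) to bound $\E\cR_{t_1}/\sqrt{t_1}$ by $C\sqrt{\beta_n}$. Hence $c_*\le\sqrt{16d/27}$.

For the lower bound, the stated instance has the form \eqref{eq:inst} with $p=3/2$, $\mu=0$ and
\[
G_n=[0,\bar r_n],\qquad \bar r_n=\Bigl(\frac{LS}{2\tau_n}\Bigr)^{2/3},\qquad \alpha_n=\frac{\tau_n}S,\qquad \alpha_n'=\frac L{2\bar r_n}.
\]
Since $\bar r_n\to\infty$ and $\bar r_n=O(n^{1/3})$, Proposition~\ref{prop:lower} applies. It gives the bound $2\gamma_{3/2}=\sqrt{16(d-1)/27}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The worst-case regret of standard LinUCB is asymptotically $\sqrt{32\,d\,n\beta_n/27}$, up to a factor $\sqrt{1-1/d}$, and cubic action sets approach it. For a single instance at all large horizons, the constant is $16/27$ and the extremal exponent is $3/2$.

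Two questions remain. First, our constructions spend one coordinate on encoding the gaps, which is why the lower bounds have $d-1$ in place of $d$. We do not know the exact constants for a given finite $d$. Second, we let $n\to\infty$ before $d\to\infty$, and our error term decays slowly. The theorems do not identify the constant when $n$ is polynomial in $d$, where the estimation error may be comparable to the bonus.

\appendix
\section{Proofs of the Technical Results}

\subsection{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:count}}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The right side is nonnegative, so assume $J\ne\emptyset$. Let $V=V_{\min J-1}$. Since $\ell_{\min J}\le\ell$, every $a\in\cA$ satisfies $b\|a\|_{V^{-1}}\le\ell+\Delta(a)$. This includes the actions played in later rounds, because the action set does not change. The matrix $X=\sum_{t\in J}V^{-1/2}A_tA_t^\top V^{-1/2}$ thus satisfies
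\[
\tr X\le b^{-2}\sum_{t\in J}(\ell+\Delta_t)^2.
\]
For $t\in J$ we have $V+\sum_{s\in J,\,s<t}A_sA_s^\top\preceq V_{t-1}$. Adding the rounds of $J$ one at a time and using the matrix determinant lemma, we get
\[
\sum_{t\in J}\log(1+w_t^2)\le\log\det(I_d+X).
\]
The sum in the lemma is therefore at most $\sum_{j=1}^d[\log(1+x_j)-zx_j]$, where $x_1,\dots,x_d$ are the eigenvalues of $X$. Each term is maximized at $1+x_j=1/z$, where it equals $z-1-\log z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $J_x=\{t\in I:\ell_t\le2x,\ u_t\ge x\}$. Apply Lemma~\ref{lem:local} to $J_x$ with $\ell=2x$ and $z=b^2/(36B^2)$. For $t\in J_x$ we have $\ell+\Delta_t\le3u_t$ and $\log(1+w_t^2)\ge w_t^2/2\ge u_t^2/(2B^2)$. Each summand is thus at least $u_t^2/(4B^2)\ge x^2/(4B^2)$, which gives
\[
|J_x|\le8dB^2\log(6B/b)/x^2.
\]
Consider a round $t\in I$ with $u_t\ge x$. If $\ell_t\le2x$, it lies in $J_x$. Otherwise $2^jx<\ell_t\le2^{j+1}x$ for some $j\ge1$, and it lies in $J_{2^jx}$. Summing over $j\ge0$ proves the first claim, since $8\cdot\frac43\le11$.

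It follows that the $j$th largest of the numbers $u_t$, $t\in I$, is at most $\sqrt{Q/j}$. Summing the $k$th powers proves the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $\ell\ge0$. Apply Lemma~\ref{lem:local} with $z=(1-\varepsilon)^2$ to
\[
J(\ell)=\{t\in I:0\le\ell-\ell_t\le\varepsilon u_t\}.
\]
For $t\in J(\ell)$ put $h=\ell-\ell_t$, so that $\ell+\Delta_t=u_t+h$. Since $w_t\le\varepsilon$, we have $\log(1+w_t^2)\ge(1-\varepsilon^2)u_t^2/B^2$. Also $zB^2/b^2\le(1-\varepsilon)/(1+\varepsilon)$. Hence $B^2$ times the summand is at least
\[
\frac{1-\varepsilon}{1+\varepsilon}\bigl[(1+\varepsilon)^2u_t^2-(u_t+h)^2\bigr]\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot2u_t(\varepsilon u_t-h).
\]
On the other side, $z-1-\log z\le\frac12\log^2z\le2\varepsilon^2/(1-\varepsilon)^2$. With $K_\varepsilon=(1+\varepsilon)/(1-\varepsilon)^3$, we obtain
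\begin{equation}\label{eq:key}
\sum_{t\in J(\ell)}u_t\bigl(\varepsilon u_t-(\ell-\ell_t)\bigr)\le K_\varepsilon\,\varepsilon^2dB^2\qquad\text{for every }\ell\ge0.
\end{equation}
Fix $\mu>0$ and put $y_t=\ell_t+\mu$, so that $\Delta_t-\mu=u_t-y_t$.

\emph{Proof of \eqref{eq:sharp1}.} Multiply \eqref{eq:key} by $(\ell+\mu)^{-2}$ and integrate over $\ell\ge0$. For $k\ge0$ and $y>0$,
\[
\int_0^k\frac{k-h}{(y+h)^2}\,dh=\frac ky-\log\Bigl(1+\frac ky\Bigr)\ge\frac{k^2}{2y(y+k)}.
\]
Using this with $k=\varepsilon u_t$ and $y=y_t$ gives
\begin{equation}\label{eq:cubic}
\sum_{t\in I}\frac{u_t^3}{y_t(y_t+\varepsilon u_t)}\le\frac{2K_\varepsilon dB^2}\mu.
\end{equation}
If $\Delta_t>\mu$, then $x=y_t/u_t\in(0,1)$. The ratio of $\Delta_t-\mu$ to the corresponding term of \eqref{eq:cubic} is then $x(1-x)(x+\varepsilon)\le\frac4{27}+\frac\varepsilon4$. Consequently
\[
\sum_{t\in I}\Delta_t\le\mu|I|+\Bigl(1+\frac{27}{16}\varepsilon\Bigr)K_\varepsilon\cdot\frac{8dB^2}{27\mu}.
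\]
The function $(1+\frac{27}{16}\varepsilon)K_\varepsilon$ is convex, equals $1$ at $0$, and is below $1.8$ at $1/10$. It is therefore at most $1+8\varepsilon\le(1+4\varepsilon)^2$. Minimizing over $\mu$ proves \eqref{eq:sharp1}.

\emph{Proof of \eqref{eq:sharp2}.} Multiply \eqref{eq:key} by $(\ell+\mu)^{-1}$ and integrate over $[0,2\Lambda]$. If $u_t\le\Lambda$, this range contains $[\ell_t,\ell_t+\varepsilon u_t]$, where the weight is at least $1/(y_t+\varepsilon u_t)$. Hence
\[
\sum_{t\in I:\,u_t\le\Lambda}\frac{u_t^3}{y_t+\varepsilon u_t}\le2K_\varepsilon dB^2\log\Bigl(1+\frac{2\Lambda}\mu\Bigr).
\]
If $\Delta_t>\mu$, the ratio of $(\Delta_t-\mu)^2$ to the corresponding term is $(1-x)^2(x+\varepsilon)\le\frac4{27}+\varepsilon$. By convexity again, $(1+\frac{27}4\varepsilon)K_\varepsilon\le1+16\varepsilon$ on $[0,1/10]$. This proves \eqref{eq:sharp2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

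\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We take $\cE_n$ to be the intersection of three events introduced below. Each fails with probability at most $C/\log^2n$.

(a) The first event is \eqref{eq:sn} with $H=0$ and $\delta=n^{-1/16}$. On it, \eqref{eq:err} and \eqref{eq:epl} give
\[
\|\widehat\theta_{t-1}-\theta_\star\|_{V_{t-1}}\le\xi_t:=\sqrt\lambda S+\sqrt{\tfrac18\log n+D_t}.
\]
For $t_0<t\le n$ we have $2\log t\ge\frac14\log n$, and so
\[
\sqrt{\beta_t}-\xi_t\ge\frac{\log n}{16\sqrt{\beta_n}}\ge c\sqrt{\beta_n},\qquad \sqrt{\beta_t}+\xi_t\le2\sqrt{\beta_n}.
\]

(b) Use the levels that belong to $b=c\sqrt{\beta_n}$ from part (a), and let $t\in[t_1,n]$. By \eqref{eq:epl}, at least $t-t_0-D_n/\log2\ge t/2$ rounds $s\in(t_0,t]$ have $w_s\le1$. All of them satisfy $u_s\ge\ell_t$. Lemma~\ref{lem:count} therefore gives $\ell_t^2\le C\beta_n/t$. The claim follows from $b\|a\|_{V_t^{-1}}\le\ell_t+\Delta(a)$.

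(c) Let $\omega(a)=C(t_1^{-1/2}+\Delta(a)/\sqrt{\beta_n})$, with the constant from (b). The set
\[
\mathcal Z=\{a/\omega(a):a\in\cA\}\cup\{\sqrt\lambda\,e_j:0\le j<d\}
\]
is deterministic and compact, and it spans $\mathbb R^d$. By the theorem of \citet{KW60}, some probability measure $\pi$ on $\mathcal Z$ has a positive definite information matrix $H=\int zz^\top\pi(dz)$ with $\|z\|^2_{H^{-1}}\le d$ for all $z\in\mathcal Z$.

Let $t\in[t_1,n]$. By (b) and $V_t\succeq\lambda I_d$, every $z\in\mathcal Z$ has $\|z\|_{V_t^{-1}}\le1$, that is, $zz^\top\preceq V_t$. Averaging over $\pi$ gives $H\preceq V_t$.

The second event is $\{\sum_{s\le n}\Delta_s^2\le\log^4n\}$. Its failure probability is bounded by \eqref{eq:sq} and Markov's inequality. On this event,
\[
\tr(H^{-1}V_t)\le d^2+d\sum_{s\le n}\omega(A_s)^2\le C\log^3n,
\]
and hence $\det(V_t+H)/\det(\lambda I_d+H)\le(1+C\log^3n)^d$.

The third event is \eqref{eq:sn} with this $H$ and $\delta=1/\log^2n$. Since $V_t+H\preceq2V_t$, on $\cE_n$ we have
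\[
\|M_t\|^2_{V_t^{-1}}\le2\|M_t\|^2_{(V_t+H)^{-1}}\le C\log\log n\qquad(t_1\le t\le n).
\]
For these $t$ we also have $0\le\sqrt{\beta_n}-\sqrt{\beta_t}\le C\log(n/t_1)/\sqrt{\log n}\le C$. Together with \eqref{eq:err}, the last two bounds prove (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We work on the event $\cE_n$ of Lemma~\ref{lem:noise}. Every $o(1)$ term is bounded by a deterministic null sequence, uniformly over the rounds and actions under consideration.

\emph{Normalization.} Let $T=\operatorname{diag}(\alpha_n,\alpha_n',\dots,\alpha_n')$ and write $T^{-1}A_s=g_se_0+r_se_{i_s}$. If $A_s=0$, take $g_s=r_s=0$. Then $\Delta_s=\tau_ng_s$ and $r_s^p\le g_s$, and
\[
\frac{\cR_n}{\sqrt{n\beta_n}}=\frac1n\sum_{s\le n}g_s.
\]
Put $U_t=T^{-1}V_tT^{-1}/n$, so that $\sqrt n\,\|a\|_{V_t^{-1}}=\|T^{-1}a\|_{U_t^{-1}}$. The matrix $U_t$ vanishes outside its diagonal and its row and column $0$. For $1\le i\le m$, its entries satisfy
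\begin{gather*}
P_t:=(U_t)_{00}\ge\frac1n\sum_{s\le t}g_s^2,\qquad
\chi_{i,t}:=(U_t)_{0i}=\frac1n\sum_{s\le t,\ i_s=i}g_sr_s,\\
v_{i,t}:=(U_t)_{ii}=\frac\lambda{n\alpha_n'^{\,2}}+\frac1n\sum_{s\le t,\ i_s=i}r_s^2.
\end{gather*}

\emph{Upper bounds on the entries.} For $0<k\le5/3$ and $t\le n$, we claim that
\[
\frac1n\sum_{s\le t}g_s^k\le C(t/n)^{1-k/2}+o(1).
\]
There are $O(n^{1/8})$ rounds with $s\le t_0$ or $w_s>1$, and each has $g_s\le C\sqrt n$. They contribute $O(n^{1/8+5/6-1})=o(1)$. The other rounds are covered by Lemma~\ref{lem:noise}(a) and Lemma~\ref{lem:count}. This proves the claim. Taking $k=1+1/p$ and $k=2/p$ gives
\begin{equation}\label{eq:up}
0\le\chi_{i,t}\le C,\qquad v_{i,t}\le C(t/n)^{1-1/p}+o(1).
\end{equation}

\emph{Lower bounds on the entries.} Fix $x_0\in(0,1)$ and let $x=t/n\in[x_0,1]$. The functions $\operatorname{dist}(\cdot,G_n)$ are $1$-Lipschitz, so they tend to zero uniformly on bounded sets. For large $n$ there is thus some $r\in G_n$ with $\frac12x^{-1/(2p)}\le r\le x^{-1/(2p)}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:noise}(b) give
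\[
\frac r{\sqrt{v_{i,t}}}\le\|g(r)e_0+re_i\|_{U_t^{-1}}\le C\bigl(x^{-1/2}+g(r)\bigr)\le Cx^{-1/2}.
\]
Hence, for large $n$ and with $c$ independent of $x_0$,
\begin{equation}\label{eq:low}
v_{i,t}\ge c\,(t/n)^{1-1/p}\qquad(x_0n\le t\le n).
\end{equation}
Since $n\alpha_n'^{\,2}\to\infty$, it follows that $s^{-1}\sum_{j\le s}r_j^2\ge c(n/s)^{1/p}$ for $x_0n\le s\le n$.

Hardy's inequality \citep[Theorem~326]{HLP52} states that, for nonnegative $y_j$,
\[
\sum_{s\le t}\Bigl(\frac1s\sum_{j\le s}y_j\Bigr)^p\le\Bigl(\frac p{p-1}\Bigr)^p\sum_{s\le t}y_s^p.
\]
With $y_j=r_j^2$ it yields
\[
P_t\ge\frac1n\sum_{s\le t}r_s^{2p}\ge c\sum_{x_0n\le s\le t}\frac1s.
\]
Now fix a small $\delta>0$ and put $t_\delta=\lceil\delta n\rceil$. For every $x_0<\delta$ we have shown that $P_{t_\delta}\ge c\log(\delta/x_0)-o(1)$. Since $x_0$ is arbitrary, $P_{t_\delta}\to\infty$, uniformly on $\cE_n$.

\emph{The index decouples.} Consider a round $t\in(t_\delta,n]$, and write $P,\chi_i,v_i$ for the entries of $U_{t-1}$. By \eqref{eq:up} and \eqref{eq:low}, the $\chi_i$ are bounded and the $v_i$ lie in a compact subinterval of $(0,\infty)$ that does not depend on $n$. Also $P\ge P_{t_\delta}\to\infty$. The Schur complement formula gives
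\[
\|g(r)e_0+re_i\|^2_{U_{t-1}^{-1}}=\frac{r^2}{v_i}+\frac{(g(r)-\chi_ir/v_i)^2}{P-\sum_j\chi_j^2/v_j}.
\]
By Lemma~\ref{lem:noise}(c), the action $a$ labelled $(r,i)$ therefore satisfies
\begin{equation}\label{eq:index}
\frac{\mathrm{UCB}_t(a)}{\tau_n}=\frac r{\sqrt{v_i}}-r^p-\mu+o(1)(1+r^p),
\end{equation}
while $\mathrm{UCB}_t(0)=0$. The function $r\mapsto r/\sqrt v-r^p$ has a unique maximizer $\rho(v)$ on $[0,\infty)$, with maximum value $F(v)$, where
\[
\rho(v)=(p\sqrt v)^{-1/(p-1)},\qquad F(v)=(p-1)\rho(v)^p.
\]
Both functions are continuous and strictly decreasing.

Let $\underline v=\min_iv_i$. The right side of \eqref{eq:index} tends to $-\infty$ as $r\to\infty$, uniformly for large $n$, so its maximizers have bounded $r$. Since $G_n$ becomes dense, its maximum over $(r,i)$ is $F(\underline v)-\mu+o(1)$. If $A_t\neq0$, then
\[
F(\underline v)-o(1)\le r_t/\sqrt{v_{i_t}}-r_t^p\le F(v_{i_t})\le F(\underline v).
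\]
By compactness, strict monotonicity of $F$ and uniqueness of the maximizer, this implies
\begin{equation}\label{eq:choice}
v_{i_t}=\underline v+o(1),\qquad r_t=\rho(\underline v)+o(1).
\end{equation}

\emph{The rate of exploration.} Let $q=p/(p-1)$ and $\Psi_t=\sum_iv_{i,t}^q$. The quantity
\[
\kappa:=qv^{q-1}\rho(v)^2=q\,p^{-2/(p-1)}
\]
does not depend on $v$. A round with $A_t=0$ leaves $\Psi$ unchanged. By \eqref{eq:choice}, any other round in $(t_\delta,n]$ increases it by $(\kappa+o(1))/n$. By \eqref{eq:up}, $\Psi_{t_\delta}\le\kappa C_0\delta+o(1)$ for a constant $C_0$ independent of $\delta$. Hence, in round $t$,
\[
m\,\underline v^{\,q}\le\Psi_{t-1}\le\kappa\,(t/n+C_0\delta)+o(1).
\]
Since $\rho(v)^{2p}=p^{-2q}v^{-q}$ and $p^{-2q}/\kappa=(p-1)/p^3$, we conclude that
\begin{equation}\label{eq:rho}
\rho(\underline v)^p\ge\frac{\gamma_p}{\sqrt{t/n+C_0\delta}}-o(1).
\end{equation}

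\emph{Summing the gaps.} Suppose also that $t/n\le1-(C_0+1)\delta$. Then \eqref{eq:rho} and $\mu\le(p-1)\gamma_p$ give
\[
F(\underline v)-\mu\ge(p-1)\gamma_p\bigl((1-\delta)^{-1/2}-1\bigr)-o(1).
\]
For large $n$ some action thus has a positive index, so $A_t\ne0$. By \eqref{eq:choice} and \eqref{eq:rho}, $g_t\ge\mu+\gamma_p(t/n+C_0\delta)^{-1/2}-o(1)$. Summing over these rounds, and using $\cR_n\ge0$ and $\mathbb P(\cE_n)\to1$, we obtain
\[
\liminf\frac{\E\cR_n}{\sqrt{n\beta_n}}\ge\int_\delta^{1-(C_0+1)\delta}\Bigl(\mu+\frac{\gamma_p}{\sqrt{x+C_0\delta}}\Bigr)dx.
\]
As $\delta\to0$, the right side tends to $\mu+2\gamma_p$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:arms}}\label{app:arms}

\begin{proof}[Proof of Corollary~\ref{cor:arms}]
Work on $\cE_n$, with $B$ as in \eqref{eq:par}. Let $N_a$ be the number of plays of a suboptimal action $a$ in $(t_1,n]$. If $N_a\ge2$, then in the last such round $V_{t-1}\succeq(N_a-1)aa^\top$, and so $\Delta(a)\le Bw_t\le B/\sqrt{N_a-1}$. In all cases, $N_a\Delta(a)\le B\sqrt{N_a}+2LS$.

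There are at most $K-1$ suboptimal actions. By the Cauchy--Schwarz inequality, the regret in $(t_1,n]$ is at most $B\sqrt{(K-1)n}+2KLS$. Together with \eqref{eq:negl}, this proves the first claim. The second follows by taking $K=d$ and applying Theorem~\ref{thm:worst}(b).
\end{proof}

\end{document}
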